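# SHARP ASYMPTOTICS OF THE MAX-MIN EIGENVALUE OF NORMALIZED LINEAR COMBINATIONS OF GAUSSIAN SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how close a normalized linear combination of symmetric matrices can come to being positive definite when no positive definite combination exists. We take $n$ independent $p\times p$ matrices from the Gaussian orthogonal ensemble, scaled to have limiting spectrum $[-2,2]$. For $p\to\infty$ and $2\le n=o(p^2)$, we prove that the maximum of the smallest eigenvalue over unit coefficient vectors is, in probability,
$$-2+(1+o(1))\left(\frac{2(n-1)\log(p^2/n)}{p^2}\right)^{1/3}.$$
We also find the sharp constant for sign coefficients, provided in addition that $n\to\infty$, and for the minimal spectral norm under both constraints. The main tool is a decorrelation inequality for exponentially rare events at the spectral edge.

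***Index Terms*—** Eigenvalues and eigenfunctions, Random matrices, Spectral analysis, Optimization methods

## 1. INTRODUCTION

The smallest eigenvalue decides whether a linear combination of symmetric matrices is positive definite, and the search for such a combination (the PDLC problem) arises in system identification and source separation. Cai, Peng and Zhang [1] stressed that a PDLC need not exist. They gave an algorithm which tests whether the smallest eigenvalue of a constrained combination can reach a preset level, and ran it on random matrices with coefficients in the unit ball. For $n$ Gaussian matrices of size $p$, non-existence is the typical case when $n$ is below about $p^2/4$ [2]. The optimum over the ball is then attained by the zero combination, and it says nothing more about the matrices. Therefore, we ask for the max-min eigenvalue on the *boundary* of the ball, and we determine its distance from the spectral edge, with the sharp constant, for $2\le n=o(p^2)$.

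The closest result we know is that of Bao and Cipolloni [3]. They found the second-order term of the inner numerical radius of a complex random matrix, which is the case of two Hermitian matrices. For growing $n$, small-ball versions of Dvoretzky's theorem [4] give bounds in one direction only. For diagonal matrices the question is the negative perceptron problem, whose threshold at very negative margins was found in [5].

Sign coefficients have been studied for the spectral norm, under the name of random matrix discrepancy [6]. Maillard [7] gave first and second moment bounds, but his existence result needs $n/p^2$ to exceed a positive constant even for levels close to the edge. The algorithm of Chen and El Alaoui [8] works for every fixed ratio $n/p^2$, and their explicit gain at small ratios has order $(n/p^2)^{1/2}$. We show that as $n\to\infty$ and $n/p^2\to0$ the optimal gain has order $(n/p^2)^{1/3}$, and that the first moment bound is asymptotically exact.

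Like [5] and [7], we use the second moment method. The difficulty is to show that two exponentially rare edge events are nearly independent even when the two matrices have correlation close to one. We obtain this from the Dirichlet form behind the local relaxation method of [9][10], combined with log-concavity.

Section 2 formulates the problem and states the results. Section 3 proves the decorrelation inequality and a general criterion for reaching a level. Section 4 applies them to two typical constraints, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Matrices are written in uppercase boldface, with $\lambda_p(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_{op}$ for the smallest eigenvalue, the Frobenius norm and the spectral norm. For vectors, $\|\cdot\|$ is the Euclidean norm. As in [1], $\mathcal P_\sigma^+$ is the set of symmetric matrices with $\lambda_p\ge\sigma$. We write $N(\mathbf A,s)$ for the number of eigenvalues of $\mathbf A$ below $-2+s$. Limits are taken along arbitrary sequences with $p\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $C,c$ may change from line to line.

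A GOE matrix is a $p\times p$ symmetric matrix whose upper triangular entries are independent centered Gaussians, of variance $1/p$ off the diagonal and $2/p$ on it. Let $\mathbf A,\mathbf A_1,\dots,\mathbf A_n$ be independent GOE matrices. For a compact set $S$ of unit vectors in $R^n$, define
$$\mathbf A(\alpha)\doteq\sum_{k=1}^n\alpha(k)\mathbf A_k,\qquad \lambda^*(S)\doteq\max_{\alpha\in S}\lambda_p(\mathbf A(\alpha)).$$
We consider the unit sphere $S_\circ$ and the sign vectors $S_\pm\doteq\{\pm n^{-1/2}\}^n$. When $\lambda^*(S_\circ)<0$, its absolute value is the least $\|y\|$ for which the matrices $\mathbf A_k+y(k)\mathbf I$ have a positive semi-definite combination with $\alpha\ne0$.

**Theorem 1:** *Let $n=o(p^2)$, and assume one of the following.*

1) *$S=S_\circ$, $n\ge2$, and $\Delta\doteq\big(2(n-1)\log(p^2/n)/p^2\big)^{1/3}$.*

2) *$S=S_\pm$, $n\to\infty$, and $\Delta\doteq\big(24\,n\log 2/p^2\big)^{1/3}$.*

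*Then $(\lambda^*(S)+2)/\Delta\to1$ in probability.*

**Theorem 2:** *In both cases of Theorem 1, $\big(2-\min_{\alpha\in S}\|\mathbf A(\alpha)\|_{op}\big)/\Delta\to2^{-1/3}$ in probability.*

For a single matrix we use the known estimate
$$P(\|\mathbf A\|_{op}\ge2+x)\le Ce^{-cpx^{3/2}},\qquad x>0, \tag{1}$$
which follows from [11, Theorem 1] for $x\le2$ and from Gaussian concentration for $x>2$. We also need the cost of pushing the edge inward.

**Lemma 1:** *Let $s\to0$ and $r\doteq ps^{3/2}\to\infty$.*

1) *$P(\lambda_p(\mathbf A)\ge-2+s)\ge\exp(-(1+o(1))r^2/24)$.*

2) *If $m=o(r)$, then $P(N(\mathbf A,s)\le m)\le\exp(-(1+o(1))r^2/24)$.*

The constant $1/24$ is that of the Tracy–Widom tail, and estimates of this kind appear in [11][12][13]. Since we need the whole range of $s$ and must allow $m$ exceptions, a proof by their tridiagonal method is given in Appendix A.

Informally, Lemma 1 says that a gain of $\Delta$ takes $e^{p^2\Delta^3/24}$ independent trials. We will see that two combinations act as independent trials once the angle between them is well above $\Delta^{1/4}$. The sphere thus offers about $\Delta^{-(n-1)/4}$ trials, and equating the two counts gives the formula in Theorem 1.

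## 3. ANALYTICAL FRAMEWORK

Throughout this section $\Delta\to0$, $K\doteq p^2\Delta^3\to\infty$, and $p$ is large. We fix $L\ge1$, and the constants may depend on $L$.

### 3.1. Tilted Measures

Let $\gamma$ be the standard Gaussian measure on the space of traceless symmetric matrices with the Frobenius norm. Then
$$\mathbf A=\sqrt{2/p}\;\mathbf X+(\sqrt2\,z/p)\,\mathbf I, \tag{2}$$
where $\mathbf X\sim\gamma$ and $z$ is an independent standard normal variable. For $a>0$, let $\mathcal F_a$ be the set of probability densities $h=e^g$ with respect to $\gamma$ such that

- $g$ is concave and invariant under orthogonal conjugation;
- $g\le aK$;
- $|g(\mathbf X)-g(\mathbf Y)|\le aLp^{3/2}\Delta^2\,\|\mathbf X-\mathbf Y\|_{op}$ for all $\mathbf X,\mathbf Y$.

We evolve $h$ by the Ornstein–Uhlenbeck flow,
$$h_t(\mathbf X)\doteq\int h\big(e^{-t}\mathbf X+\sqrt{1-e^{-2t}}\,\mathbf Y\big)\,d\gamma(\mathbf Y),\qquad g_t\doteq\log h_t,\qquad \nu_t\doteq h_t\gamma .$$
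The flow preserves $\mathcal F_a$. For concavity this is Prékopa's theorem, and the other properties are immediate. Put
$$\mathcal I(t)\doteq\int\|\nabla g_t\|^2d\nu_t,\qquad \mathcal J(t)\doteq\int\|\nabla^2g_t\|_{HS}^2\,d\nu_t,$$
where $HS$ denotes the Hilbert–Schmidt norm. With $W_2$ the quadratic Wasserstein distance, we have the standard relations [14][15]
$$\int g_t\,d\nu_t=\int_t^\infty\mathcal I,\qquad \mathcal I'=-2\mathcal I-2\mathcal J,\qquad W_2(\nu_t,\gamma)\le\int_t^\infty\sqrt{\mathcal I}. \tag{3}$$

The mean of $\nu_t$ is invariant and traceless, so it is zero. A centered probability measure $\nu$ with a log-concave density with respect to $\gamma$ satisfies the inequalities of Brascamp–Lieb [16] and Hargé [17]:
$$\mathrm{Var}_\nu(f)\le\int\|\nabla f\|^2d\nu,\qquad \int\psi\,d\nu\le\int\psi\,d\gamma\quad\text{for convex }\psi. \tag{4}$$
Since $\int\nabla g_t\,d\nu_t=\int\mathbf X\,d\nu_t=0$, applying the first inequality to each coordinate of $\nabla g_t$ gives $\mathcal J\ge\mathcal I$. Hence, as in [18],
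$$\mathcal I'\le-4\mathcal I. \tag{5}$$
The next lemma gives a much faster decay while $\mathcal I$ is large. Its proof is in Appendix B.

**Lemma 2:** *There is an absolute constant $c_0\in(0,1)$ such that, for all $h\in\mathcal F_1$, $t>0$ and $s\in[5\Delta,c_0]$,*
$$\mathcal I(t)\le C\sqrt s\,\mathcal J(t)+CK\Delta s^{-3/2}. \tag{6}$$

### 3.2. Convergence of the Flow

**Proposition 1:** *Let $h\in\mathcal F_1$ and $\bar t\doteq\min(t,1)$. Then*

1) *$\mathcal I(t)\le CK\Delta\,e^{-4t}\,\bar t^{\,-3}$ for $t>0$;*

2) *$W_2(\nu_t,\gamma)\le CK^{1/2}\Delta^{1/4}$ for $t\ge0$.*

*Proof:* 1) By (3), $\mathcal I$ is non-increasing and $\int_0^\infty\mathcal I\le K$. Therefore
$$\mathcal I(t)\le K/t, \tag{7}$$
which proves the claim for $t\le\sqrt\Delta$.

Let $C_1\ge12$ be at least twice the constant in (6), and put $y(t)\doteq(C_1K\Delta/\mathcal I(t))^{1/3}$. This function is non-decreasing, and (7) gives $y(\sqrt\Delta)^2\ge5\Delta$. As long as $t\ge\sqrt\Delta$ and $y(t)^2\le c_0$, we may take $s=y(t)^2$ in (6). The last term of (6) is then at most $\mathcal I/2$, so
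$$\mathcal I\le 2Cy\mathcal J\le-Cy\,\mathcal I',\qquad\text{that is,}\qquad y'=-\frac{y\,\mathcal I'}{3\mathcal I}\ge\frac1{3C}.$$
Once $y$ reaches $\sqrt{c_0}$ it stays above that value. Hence $y(t)\ge ct$ on $[\sqrt\Delta,1]$, which is the claim on this interval. For $t\ge1$, use (5).

2) Use (7) on $[0,\sqrt\Delta]$ and part 1) afterwards in the last relation of (3):
$$\int_0^\infty\sqrt{\mathcal I}\le2K^{1/2}\Delta^{1/4}+C(K\Delta)^{1/2}\Delta^{-1/4}.\qquad\blacksquare$$

### 3.3. Decorrelation Inequality

For $q\in[-1,1]$, let $\mathbf X'=q\mathbf X+\sqrt{1-q^2}\,\mathbf Y$ with $\mathbf X,\mathbf Y$ independent of law $\gamma$. Define $\Gamma(q)\doteq E[h(\mathbf X)h(\mathbf X')]$. Clearly $\Gamma(q)\le\sup h$.

**Proposition 2:** *For $h\in\mathcal F_{1/2}$ and $|q|<1$,*
$$\log\Gamma(q)\le CKq^2\left(\frac{\sqrt\Delta}{1-|q|}\right)^{3/2}. \tag{8}$$

*Proof:* By the Hermite expansion of $h$, $\Gamma$ is a power series with nonnegative coefficients and constant term 1. So it suffices to treat $q=e^{-t}\in(0,1)$, and then $\Gamma(q)\ge1$. If $1-q<\sqrt\Delta$, then (8) follows from $\log\Gamma\le K/2$. Assume $1-q\ge\sqrt\Delta$.

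Since $\Gamma(q)=\int hh_t\,d\gamma$, the measure $\rho\doteq hh_t\gamma/\Gamma(q)$ is a probability measure. Its density belongs to $\mathcal F_1$, because $h,h_t\in\mathcal F_{1/2}$ and $\Gamma(q)\ge1$. Proposition 1 therefore applies to both $\rho$ and $\nu_t$, and
$$W_2(\nu_t,\rho)\le CK^{1/2}\Delta^{1/4}.$$
The relative entropy of $\rho$ with respect to $\nu_0$ equals $\int g_t\,d\rho-\log\Gamma(q)$, and it is nonnegative. By concavity,
$$g_t(\mathbf V)\le g_t(\mathbf U)+\langle\nabla g_t(\mathbf U),\mathbf V-\mathbf U\rangle .$$
Integrating over an optimal coupling of $\mathbf U\sim\nu_t$ and $\mathbf V\sim\rho$, and using (3) and Proposition 1, we obtain
$$\begin{aligned}\log\Gamma(q)\le\int g_t\,d\rho&\le\int_t^\infty\mathcal I+\sqrt{\mathcal I(t)}\;W_2(\nu_t,\rho)\\&\le CKq^4\big(\sqrt\Delta/\bar t\,\big)^2+CKq^2\big(\sqrt\Delta/\bar t\,\big)^{3/2}.\end{aligned}$$
Finally $\bar t\ge1-q\ge\sqrt\Delta$, so (8) holds. ■

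### 3.4. Condition for Reaching a Level

**Proposition 3:** *Let $\mu$ be a probability measure on $S$, and let $Q\doteq\langle\alpha,\beta\rangle$ with $\alpha,\beta$ independent of law $\mu$. Suppose that for every fixed $\eta\in(0,1/4)$,*
$$E\exp(K\Delta^\eta Q^2)\to1, \tag{9}$$
$$P\big(1-|Q|\le\Delta^{1/2-\eta}\big)\le\exp\big(-(1-2\eta-o(1))K/24\big). \tag{10}$$
*Then, for every fixed $\epsilon\in(0,1/2)$, $\lambda^*(S)\ge-2+(1-3\epsilon)\Delta$ w.h.p.*

*Proof:* Let $\sigma\doteq-2+(1-\epsilon)\Delta$ and $\kappa\doteq p^2\Delta^2/\epsilon$, and define
$$f(\mathbf X)\doteq\exp\Big(-\kappa\big(\sigma-\lambda_p(\sqrt{2/p}\,\mathbf X)\big)_+\Big),\qquad M\doteq\int f\,d\gamma .$$
In (2) we have $f(\mathbf X)=1$ whenever $\lambda_p(\mathbf A)\ge\sigma+\epsilon\Delta/2$ and $\sqrt2z/p\le\epsilon\Delta/2$. Note that $p^2\Delta^2/K\to\infty$ and $(1-\epsilon/2)^3<1-\epsilon$. So Lemma 1 gives, for large $p$,
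$$M\ge e^{-(1+o(1))(1-\epsilon/2)^3K/24}-e^{-\epsilon^2p^2\Delta^2/16}\ge e^{-(1-\epsilon)K/24}. \tag{11}$$
Since $\lambda_p$ is concave, $h\doteq f/M$ belongs to $\mathcal F_{1/2}$ with $L=3/\epsilon$.

Decompose each $\mathbf A_k$ into $(\mathbf X_k,z_k)$ as in (2), put $\mathbf X(\alpha)\doteq\sum_k\alpha(k)\mathbf X_k$, and let
$$Z\doteq\int h(\mathbf X(\alpha))\,d\mu(\alpha).$$
Then $EZ=1$ and $EZ^2=E\,\Gamma(Q)$. Take $\eta=\epsilon/4$. If $1-|Q|>\Delta^{1/2-\eta}$, then (8) gives $\log\Gamma(Q)\le CK\Delta^{3\eta/2}Q^2\le K\Delta^\eta Q^2$. Otherwise we use $\Gamma\le1/M$. By (9)–(11),
$$EZ^2\le1+o(1)+e^{-(\epsilon/2-o(1))K/24}=1+o(1).$$

Thus $Z\ge1/2$ w.h.p. On this event some $\alpha\in S$ has $f(\mathbf X(\alpha))\ge M/2$, and so
$$\lambda_p\big(\sqrt{2/p}\,\mathbf X(\alpha)\big)\ge\sigma-\frac{K/24+\log2}{\kappa}\ge\sigma-\epsilon\Delta .$$
Condition on the $\mathbf X_k$ and fix such an $\alpha$. The variable $\sum_k\alpha(k)z_k$ is standard normal, so the scalar part in (2) moves the spectrum by order $1/p=o(\Delta)$. ■

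## 4. RESULTS UNDER TYPICAL CONSTRAINTS

We now prove Theorem 1. In both cases $\Delta\to0$ and $K=p^2\Delta^3\to\infty$. We take $\mu$ uniform on $S$. In both cases the even moments of $Q$ are at most those of a centered Gaussian of variance $1/n$, so
$$Ee^{aQ^2}\le(1-2a/n)^{-1/2},\qquad 0\le a<n/2. \tag{12}$$

### 4.1. The Unit Sphere

Here $\log(1/\Delta)=(\frac13+o(1))\log(p^2/n)$, and therefore
$$K/24=(1+o(1))\,\tfrac{n-1}{4}\log(1/\Delta). \tag{13}$$

*Lower bound.* By (13), $K\Delta^\eta=o(n)$, so (12) gives (9). The density of $1-Q^2$ is $x^{(n-3)/2}$ times an increasing function on $(0,1)$, which implies $P(1-Q^2\le x)\le x^{(n-1)/2}$. Taking $x=2\Delta^{1/2-\eta}$ and using (13) gives (10). Proposition 3 now applies.

*Upper bound.* Fix $\epsilon>0$ and let $\sigma\doteq-2+(1+2\epsilon)\Delta$. We work with the objective function of [1],
$$d(\mathbf C)\doteq\min_{\mathbf B\in\mathcal P_\sigma^+}\|\mathbf B-\mathbf C\|=\|(\sigma\mathbf I-\mathbf C)_+\|,$$
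and bound its increments by an argument that goes back to Schechtman [19]. For unit vectors $\alpha,\beta$, the matrices $\mathbf U=\mathbf A(\frac{\alpha+\beta}2)$ and $\mathbf V=\mathbf A(\frac{\alpha-\beta}2)$ are independent. Given $\mathbf U$, the function $d(\mathbf U+\mathbf V)-d(\mathbf U-\mathbf V)$ is odd and 2-Lipschitz in $\mathbf V$. By Gaussian concentration,
$$P\big(|d(\mathbf A(\alpha))-d(\mathbf A(\beta))|>u\big)\le2\exp\Big(-\frac{pu^2}{4\|\alpha-\beta\|^2}\Big). \tag{14}$$

Let $\theta\doteq\Delta^{1/4}/\log(1/\Delta)$. For $k\ge0$, choose a $2^{-k}\theta$-net $\mathcal N_k$ of $S_\circ$ with at most $(C2^k/\theta)^{n-1}$ points. By (13),
$$\log|\mathcal N_0|\le(1+o(1))K/24. \tag{15}$$
Link each point of $\mathcal N_{k+1}$ to a nearest point of $\mathcal N_k$. By (14) and a union bound, w.h.p. the increment of $d(\mathbf A(\cdot))$ along every link of every level $k$ is at most
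$$u_k\doteq4\cdot2^{-k}\theta\sqrt{n\log(C2^{k+1}/\theta)/p}.$$
Moreover $\sum_ku_k\le C\theta\sqrt{K/p}$.

Suppose that this event holds and that $\lambda^*(S_\circ)\ge\sigma$. Then $d(\mathbf A(\cdot))$ vanishes somewhere on $S_\circ$. Since $\bigcup_k\mathcal N_k$ is dense, some $\alpha_0\in\mathcal N_0$ has $d(\mathbf A(\alpha_0))^2\le C\theta^2K/p$. Every eigenvalue below $-2+(1+\epsilon)\Delta$ contributes at least $\epsilon^2\Delta^2$ to $d^2$. Hence
$$N\big(\mathbf A(\alpha_0),(1+\epsilon)\Delta\big)\le\frac{C\theta^2K}{p\,\epsilon^2\Delta^2}=o(p\Delta^{3/2}).$$
By Lemma 1 and (15), such an $\alpha_0$ exists with probability at most
$$\exp\big((1-(1+\epsilon)^3+o(1))K/24\big)\to0 .$$
This proves case 1). ■

### 4.2. Sign Coefficients

Here $K/24=n\log2$, so (9) follows from (12). The event in (10) requires $\beta$ to differ from $\alpha$ or $-\alpha$ in only $o(n)$ coordinates, which has probability $2^{-n+o(n)}$. Proposition 3 gives the lower bound. The upper bound follows from part 2) of Lemma 1, with $m=0$ and $s=(1+\epsilon)\Delta$, and a union bound over the $2^n$ points. This proves case 2). ■

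The changes needed for Theorem 2 are given in Appendix C.

## 5. CONCLUSION

For $2\le n=o(p^2)$ GOE matrices, we have determined to leading order how far a unit-norm combination can lift the smallest eigenvalue above the edge $-2$. Sign coefficients (with $n\to\infty$) give a gain of order $(n/p^2)^{1/3}$, and real coefficients improve on this by a factor of order $\log^{1/3}(p^2/n)$. Proposition 3 gives a lower bound for any other constraint whose overlaps satisfy (9) and (10).

The proofs use Gaussian entries, so they do not cover the uniform entries of the experiments in [1]. They also give no efficient way to find the optimal combination. Whether an efficient algorithm can gain the logarithmic factor, and what the exact value is at a fixed ratio $n/p^2<1/4$, are not settled here.

## Appendix

### A. Proof of Lemma 1

The spectrum of $-\mathbf A$ has the same law as that of the symmetric tridiagonal matrix $\mathbf T$ with the following independent entries [20]. The diagonal entries $a_j$ are centered Gaussians of variance $2/p$, and the off-diagonal entries are $b_j=\chi_{p-j}/\sqrt p$. We study the upper edge of $\mathbf T$. Fix $\epsilon\in(0,1/10)$, which is sent to zero at the end of each part.

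**1)** We first show that, w.h.p.,
$$\pm\mathbf T\preceq diag\big(2-\min(j/p,2s)+4\epsilon s\big)_{j\le p}. \tag{16}$$
Let $\ell\doteq\lceil\epsilon ps\rceil$, $k_1\doteq\lceil2/\epsilon\rceil$ and $x_j\doteq\min(j/\ell,k_1)$. For $0\le k\le k_1$, let $\mathbf\Phi_k$ be diagonal, with $j$-th entry $\cos(\frac\pi2(x_j-k))$ if $|x_j-k|<1$ and zero otherwise. Then $\sum_k\mathbf\Phi_k^2=\mathbf I$. The matrix $\mathbf T-\sum_k\mathbf\Phi_k\mathbf T\mathbf\Phi_k$ is tridiagonal with zero diagonal, and its off-diagonal entries are
$$\tfrac12b_j\sum\nolimits_k\big(\mathbf\Phi_k(j,j)-\mathbf\Phi_k(j+1,j+1)\big)^2\le Cb_j/\ell^2 .$$
Since $\max_jb_j\le\|\mathbf T\|_{op}\le3$ w.h.p., its norm is $O(\ell^{-2})=o(s)$.

The submatrix of $\mathbf T$ on the indices $j>i$ is $\sqrt{1-i/p}$ times the tridiagonal model of size $p-i$. By (1), w.h.p. its norm is at most $2-i/p+\epsilon s$ for each of the boundedly many values $i=i_k\doteq(k-1)_+\ell$. On the support of $\mathbf\Phi_k$ we have $j>i_k\ge\min(j,2ps)-2\ell$. Summing the bounds $\pm\mathbf\Phi_k\mathbf T\mathbf\Phi_k\preceq(2-i_k/p+\epsilon s)\mathbf\Phi_k^2$ gives (16).

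Now put
$$\delta_j\doteq((1+5\epsilon)s-j/p)_+,\qquad \mathbf D\doteq diag\big(\sqrt{1-\delta_j/4}\big),\qquad\mathbf T'\doteq\mathbf D\mathbf T\mathbf D-diag(\delta_j/2).$$
Under (16), $\mathbf T'$ is dominated by the diagonal matrix with entries
$$2-\min(j/p,2s)-\delta_j+4\epsilon s+O(s^2)\le2-s.$$
So the event $\mathcal E$ that the largest eigenvalue is at most $2-s$ holds w.h.p. for $\mathbf T'$.

The entries of $\mathbf T'$ are independent, so the relative entropy $H$ of its law with respect to that of $\mathbf T$ is a sum over entries. The $j$-th diagonal entry contributes $p\delta_j^2/16+O(\delta_j^2)$. The entry $b_j$ is multiplied by some $w_j\in[1-\delta_j/4,1]$ and contributes
$$(p-j)\big(\tfrac12(w_j^2-1)-\log w_j\big)\le(1+o(1))\,p\delta_j^2/16.$$
Hence
$$H\le(1+o(1))\frac p8\sum_j\delta_j^2\le(1+o(1))(1+5\epsilon)^3\frac{r^2}{24}.$$
The entropy inequality $-\log P(\mathbf T\in\mathcal E)\le(H+\log2)/P(\mathbf T'\in\mathcal E)$ finishes the proof.

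**2)** For $k\ge2$ and $\zeta\ge0$ we claim that
$$\log Ee^{-\zeta\chi_k}\le-\zeta\sqrt{k-1}+\zeta^2/4. \tag{17}$$
Let $E_\zeta$ denote expectation under the law tilted by $e^{-\zeta\chi_k}$, and let $w\doteq E_\zeta\chi_k$. Integration by parts and Jensen's inequality give $w+\zeta=(k-1)E_\zeta\chi_k^{-1}\ge(k-1)/w$. So $w\ge\sqrt{k-1}-\zeta/2$, and integrating in $\zeta$ gives (17).

This time let $\ell\doteq\lceil\epsilon^{-2}s^{-1/2}\rceil$. Let $(v_i)_{0\le i\le\ell}$ be the unit vector proportional to $\min(i,\ell-i,\epsilon\ell)$. Then
$$\max_iv_i^2\le\frac1{(1-3\epsilon)\ell},\qquad 2\sum_iv_iv_{i+1}=2-\sum_i(v_{i+1}-v_i)^2\ge2-2\epsilon^2s .$$
For $1\le k\le k_0\doteq\lfloor(1-\epsilon)ps/\ell\rfloor$, place a copy of $v$ on the coordinates $j=(k-1)\ell+i$. Its Rayleigh quotient is
$$Y_k=\sum_ia_jv_i^2+2\sum_ib_jv_iv_{i+1}.$$
The $Y_k$ are independent. By (17), for large $p$,
$$\log Ee^{-\zeta Y_k}\le-\zeta\Big(2-\frac{k\ell}p-\epsilon s\Big)+\frac{2\zeta^2}{(1-3\epsilon)p\ell}, \tag{18}$$
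where the $a_j$ and the $b_j$ each supply half of the quadratic term. Chernoff's bound gives $P(Y_k\le2-s)\le e^{-\omega_k}$ with
$$\omega_k\doteq(1-3\epsilon)\frac{p\ell}8\Big((1-\epsilon)s-\frac{k\ell}p\Big)^2 .$$
Since $\ell/p=o(s)$, comparison with an integral gives $\sum_k\omega_k\ge(1-C\epsilon)r^2/24$. Also $\max_k\omega_k=O(r)$ and $k_0\le r$.

The supports of different copies are at distance at least two. So the compression of $\mathbf T$ to their span is $diag(Y_k)$. If at most $m$ eigenvalues of $\mathbf T$ exceed $2-s$, then by interlacing at most $m$ of the $Y_k$ do. A union bound over the exceptional set gives
$$P(N(\mathbf A,s)\le m)\le2^{r}\exp\big(-(1-C\epsilon)r^2/24+O(mr)\big).$$
As $r+mr=o(r^2)$, the claim follows. ■

### B. Proof of Lemma 2

By part 2) of Lemma 1 there is an absolute $c_0\in(0,1/4)$ with the following property. If $s\le c_0$, $r=ps^{3/2}\ge1/c_0$ and $R\doteq\lfloor c_0r\rfloor$, then
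$$P(N(\mathbf A,s)<2R)\le e^{-r^2/48}. \tag{19}$$
Otherwise, letting $c_0\to0$ would produce a sequence contradicting that lemma. For $s\in[5\Delta,c_0]$ we have $r^2\ge125K$, so (19) applies. Also $R\ge c_0r/2$ and $4R\le p$.

*A good event.* Let $\mathcal G$ be the event that $\sqrt{2/p}\,\mathbf X$ has spectral norm at most $2+s$, at least $2R$ eigenvalues below $-2+s$, and at least $2R$ eigenvalues above $2-s$. We claim that
$$\nu_t(\mathcal G^c)\le C/r. \tag{20}$$
In (2), $z$ is independent of $\mathbf X$ and takes each sign with probability $1/2$. So by (19) and symmetry, each counting condition fails with $\gamma$-probability at most $2e^{-r^2/48}$. Since $h_t\le e^K\le e^{r^2/125}$, it fails with $\nu_t$-probability at most $2e^{-r^2/80}$.

For the norm condition, take the convex function $\psi\doteq(\|\cdot\|_{op}-2-s/2)_+$. Markov's inequality, (4), Jensen's inequality in $z$, and (1) give
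$$\nu_t\big(\|\sqrt{2/p}\,\mathbf X\|_{op}>2+s\big)\le\frac2sE\psi(\mathbf A)\le\frac Cs\int_{s/2}^\infty e^{-cpx^{3/2}}dx\le\frac Cr .$$
This proves (20).

*The gradient.* By invariance we may take $\mathbf X=diag(\xi_1,\dots,\xi_p)$, and almost surely $\xi_1<\dots<\xi_p$. Invariance under sign changes shows that $\nabla g_t(\mathbf X)=diag(u_1,\dots,u_p)$. Put $b\doteq Lp^{3/2}\Delta^2$. Pairing the gradient with the traceless part of $diag(\mathrm{sign}\,u_i)$, whose spectral norm is at most 2, gives
$$\sum\nolimits_i|u_i|\le2b. \tag{21}$$

Next, differentiate $\nabla g_t(\mathbf O\mathbf X\mathbf O^{-1})=\mathbf O\nabla g_t(\mathbf X)\mathbf O^{-1}$ along rotations $\mathbf O$ of the $(i,j)$ plane. This shows that the symmetric matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere is an eigenvector of $\nabla^2g_t(\mathbf X)$, with eigenvalue $(u_i-u_j)/(\xi_i-\xi_j)$. Hence
$$\|\nabla^2g_t\|_{HS}^2\ge\sum_{i<j}\frac{(u_i-u_j)^2}{(\xi_i-\xi_j)^2}, \tag{22}$$
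and concavity forces $u_1\ge\dots\ge u_p$. Together with (21), this gives $|u_j|\le2b/R$ for $R<j\le p-R$. These middle indices therefore contribute at most $4b^2/R$ to $\sum u_j^2$.

For $i\le R<j\le2R$ we have $u_i^2\le2(u_i-u_j)^2+8b^2/R^2$, and on $\mathcal G$ we have $(\xi_i-\xi_j)^2\le2ps^2$. Average over $j$, sum over $i$, and treat the last $R$ indices in the same way. By (22), on $\mathcal G$,
$$\|\nabla g_t\|^2\le\frac{4ps^2}R\,\|\nabla^2g_t\|_{HS}^2+\frac{20b^2}R .$$
Outside $\mathcal G$, (21) gives $\|\nabla g_t\|^2\le4b^2$. Integrating against $\nu_t$ and using (20),
$$\mathcal I(t)\le C\sqrt s\,\mathcal J(t)+Cb^2/r .$$
Since $b^2/r=L^2K\Delta s^{-3/2}$, this is (6). ■

### C. Proof of Theorem 2

Replace $\lambda_p(\cdot)$ by $-\|\cdot\|_{op}$, and let $N(\mathbf A,s)$ count the eigenvalues outside $[-2+s,2-s]$. Lemma 1 then holds with 12 in place of 24, as follows.

For part 1), take $\mathbf T'=\mathbf D\mathbf T\mathbf D$ with $\mathbf D=diag(\sqrt{1-\delta_j/2})$. Both signs of (16) give $\|\mathbf T'\|_{op}\le2-s$ w.h.p. The relative entropy is at most $(1+o(1))\frac p4\sum_j\delta_j^2$, which is twice the earlier bound.

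For part 2), use also the copies of the vector $((-1)^iv_i)$, and let $Y_k'$ be their Rayleigh quotients. All but $2m$ of the indices $k$ satisfy both $Y_k\le2-s$ and $Y_k'\ge-2+s$, and hence
$$\tfrac12(Y_k-Y_k')=2\sum\nolimits_ib_jv_iv_{i+1}\le2-s .$$
This variable satisfies (18) with half the quadratic term, so each $\omega_k$ doubles.

The function $-\|\cdot\|_{op}$ is concave, invariant and 1-Lipschitz in the spectral norm. So the new density $h$ in the proof of Proposition 3 again lies in $\mathcal F_{1/2}$, and Proposition 2 applies as stated. In (11) we bound $|z|$ instead of $z$, which doubles the negligible term. In Section 4.1 we take $d$ to be the Frobenius distance to $\{\mathbf B:\|\mathbf B\|_{op}\le-\sigma\}$. Sections 3.4 and 4 now hold with 12 in place of 24 and $2^{-1/3}\Delta$ in place of $\Delta$, since these two replacements together leave $p^2\Delta^3/24$ unchanged. ■
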